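\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{ansatz}{Ansatz}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Var{{\rm Var}}
\def\hf{\widehat{f}}
\def\hJ{\widehat{J}}
\def\tS{\tilde{S}}
\def\tZ{\tilde{Z}}

\title{A Short Consistency Proof for Density Functional Estimators\\ with $k$-Nearest Neighbor Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The integral of a power of a density can be estimated by averaging a power of a density estimate over the samples. Gao, Oh and Viswanath did so with kernel and local likelihood estimates whose bandwidth is the $k$-th nearest neighbor distance, for fixed $k$. For smooth densities, and under a boundedness ansatz, they showed that dividing by a universal constant gives an asymptotically unbiased estimator with variance $O((\log n)^2/n)$. Their argument rests on a total variation limit theorem for a growing number of neighbors. We give a short proof that needs no such theorem. One union bound controls all distant neighbors, and only a fixed number of neighbors, whose joint density is explicit, remain to be studied. The proof covers both estimators and uses no smoothness. We also show that the statements can fail without the ansatz, and we remove it for powers greater than one when $k$ is large enough and the kernel is bounded.
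\end{abstract}

\section{Introduction}

Integrals of powers of a density are among the basic quantities of information theory. For a random vector $X\in\reals^d$ with pdf $f$, and for $\alpha\neq1$, let
\[
J_\alpha(X)\;\equiv\;\int_{\{f>0\}}f^\alpha(x)\,dx\;=\;\E\big[f(X)^p\big]\;,\qquad p\equiv\alpha-1\;.
\]
The R\'enyi entropy is $H_\alpha(X)=\log J_\alpha(X)/(1-\alpha)$. A resubstitution estimator of $J_\alpha(X)$ averages the $p$-th power of a density estimate over $n$ i.i.d.\ samples. Leonenko, Pronzato and Savani~\cite{LPS08} used the $k$-nearest neighbor ($k$-NN) density estimate. Gao, Oh and Viswanath~\cite{GOV17} used a kernel density estimator (KDE) and a local likelihood density estimator (LLDE), each computed from the $m=\lceil\log n\rceil$ nearest samples with the $k$-NN distance as bandwidth. Their Theorems~1 and~2 give asymptotic unbiasedness, after division by a constant that does not depend on $f$, and variance $O((\log n)^2/n)$.

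The proof in~\cite{GOV17} imports its main step from~\cite{GOV16}: for twice continuously differentiable $f$, the distances and directions of all $m$ neighbors are jointly close in total variation to a model built from exponential and Haar variables. Since $m$ grows, this calls for quantitative control of $f$ near each point. A second lemma, proved by integrating against Erlang densities, passes to $m=\infty$ in the model. Limits and expectations are exchanged by means of an ansatz.

Our proof replaces both lemmas by an elementary tail bound for one random variable, the largest of the classical $j$-NN density estimates over $k\le j\le m$. It shows, in the sample itself, that the neighbors beyond the $\ell$-th contribute $O(1/\ell)$ in probability, uniformly in $n$ and $m$. We may therefore take the limit with $\ell$ fixed, and no error estimate is needed.

Several of the tools are well known. Combining a local Poisson limit with uniform integrability is the method of Penrose and Yukich~\cite{PY03,PY09}. Their general theorem concerns a fixed stabilizing score and gives no variance rate, so it does not directly yield the results here. Maximal functions were used for nearest neighbor estimates of Shannon entropy in~\cite{BD15,JGH17,BuD18,DG21}, and our tail bound is a relative of the ratio inequalities for empirical distribution functions~\cite{Dan45,Wel78}. For the variance we keep the approach of~\cite{BD15,GOV17}, the Efron--Stein inequality with Stone's cones~\cite{Sto77}, in the leave-one-out form also used in~\cite{DG21}.

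\begin{itemize}
\item Sections~\ref{sec:kde} and~\ref{sec:lnn} state the results for the KDE and the LLDE. Section~\ref{sec:ex} shows what can go wrong without the ansatz, and Section~\ref{sec:disc} lists what is left unresolved.
\item Sections~\ref{sec:mean}--\ref{sec:max}, together with the short Section~\ref{sec:lnn_ansatz}, are the complete proof of both theorems of~\cite{GOV17}.
\item Sections~\ref{sec:kde_free} and~\ref{sec:lnn_free} go beyond~\cite{GOV17} by removing the ansatz. The proof just mentioned does not depend on them.
\end{itemize}

\section{The Kernel Estimator with $k$-NN Bandwidth}
\label{sec:kde}

Let $X_1,\dots,X_n$ be i.i.d.\ with pdf $f$. Let $Z_{j,i}$ be the vector from $X_i$ to its $j$-th nearest neighbor, and $\rho_{j,i}=\|Z_{j,i}\|$. Ties have probability zero. We write $c_d$ for the volume of the unit ball. Throughout, $k\ge1$ is fixed, $m=m_n\to\infty$ with $m\le n/4$, and $n$ is large enough that $m>\max\{k,d\}$. This includes $m=\lceil\log n\rceil$.

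Let $K\ge0$ be a measurable kernel with
\begin{equation}\label{eq:decay}
\|K(u)\|\;\le\;C\|u\|^{-2d}\;.
\end{equation}
The density estimate at $X_i$, and its ratio to the true value, are
\begin{equation}\label{eq:kde}
\hf_i\;\equiv\;\frac1{n\rho_{k,i}^d}\sum_{j=1}^mK\Big(\frac{Z_{j,i}}{\rho_{k,i}}\Big)\;,\qquad h_i\;\equiv\;\frac{\hf_i}{f(X_i)}\;.
\end{equation}
To describe the limit of $h_i$, let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of i.i.d.\ standard exponentials. Independently, let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform on the unit sphere. Put
\begin{equation}\label{eq:limit}
\tZ_j\equiv\xi_j\Gamma_j^{1/d}\;,\qquad\tS\equiv\sum_{j=1}^\infty K\Big(\frac{\tZ_j}{\|\tZ_k\|}\Big)\;,\qquad\tilde h\equiv\frac{c_d\tS}{\Gamma_k}\;.
\end{equation}
The series converges absolutely almost surely, since its $j$-th term is at most $C(\Gamma_k/\Gamma_j)^2$ and $\Gamma_j/j\to1$.

\subsection{Consistency for $J_\alpha(X)$}

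With $\varphi(t)=t^p$, the estimator of~\cite{GOV17} and its debiasing constant are
\begin{equation}\label{eq:est}
\hJ_\alpha\equiv\frac1{nB}\sum_{i=1}^nY_i\;,\qquad Y_i\equiv f(X_i)^p\,\varphi(h_i)\;,\qquad B\equiv\E\big[\varphi(\tilde h)\big]\;.
\end{equation}
Indeed $Y_i=\hf_i^{\,p}$, and $B$ is their $B_{k,d,\alpha,K}$. The definition presupposes $B>0$.

Ansatz~1 of~\cite{GOV17} takes the ratio $h_i$ to be bounded, and their proof uses it as a bound on $h_i^p$. The ratio is not bounded in general, and they suggest enforcing the ansatz by truncation. We state it in a form that covers both the assumption and the truncation.

\begin{ansatz}\label{ansatz}
In~\eqref{eq:est}, $t^p$ is replaced by a continuous function $\varphi:[0,\infty)\to[0,L]$ with $L<\infty$, such as $\varphi(t)=\min\{t^p,L\}$.
\end{ansatz}

If $h_i^p$ and $\tilde h^p$ are already at most $L$, this choice of $\varphi$ changes nothing. ``Without the ansatz'' will mean $\varphi(t)=t^p$.

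\begin{thm}\label{thm:kde}
Let $f$ be any pdf on $\reals^d$, let $K$ satisfy~\eqref{eq:decay}, and assume Ansatz~\ref{ansatz}. If $\E[f(X)^{\alpha-1}]<\infty$, then $B<\infty$ and
\begin{equation}\label{eq:mean}
\lim_{n\to\infty}\E[\hJ_\alpha]\;=\;J_\alpha(X)\;.
\end{equation}
If $\E[f(X)^{2\alpha-2}]<\infty$, then
\begin{equation}\label{eq:var}
\Var[\hJ_\alpha]\;=\;O\Big(\frac{m^2}n\Big)\;.
\end{equation}
For bounded $K$, the first claim holds without the ansatz when $0<\alpha-1<k$, and the second when $0<2\alpha-2<k$.
\end{thm}

Taking $m=\lceil\log n\rceil$ and $f$ twice continuously differentiable gives Theorem~1 of~\cite{GOV17}. The proof, in Section~\ref{sec:proof_kde}, compares the largest $j$-NN density estimate with the Hardy--Littlewood maximal function:
\[
\Lambda_i\;\equiv\;\max_{k\le j\le m}\frac j{nc_d\rho_{j,i}^d}\;,\qquad f^*(x)\;\equiv\;\sup_{r>0}\frac1{c_dr^d}\int_{\|y-x\|\le r}f(y)\,dy\;.
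\]
The function $f^*$ is positive, and it is finite at every Lebesgue point of $f$, hence almost everywhere.

\begin{lemma}\label{lem:max}
If $f^*(x)<\infty$, then $\Pr\big(\Lambda_i>tf^*(x)\,\big|\,X_i=x\big)\le(2e/t)^k$ for all $t>0$.
\end{lemma}

\subsection{Consistency for the R\'enyi entropy}

When $m=o(\sqrt n)$, \eqref{eq:mean} and~\eqref{eq:var} give $\hJ_\alpha\to J_\alpha(X)$ in $L_2$. Since the logarithm is continuous at $J_\alpha(X)>0$, we recover the corollary of~\cite{GOV17}.

\begin{coro}\label{cor:renyi}
If \eqref{eq:mean} and~\eqref{eq:var} hold and $m=o(\sqrt n)$, then $\log\hJ_\alpha/(1-\alpha)\to H_\alpha(X)$ in probability.
\end{coro}

\section{The Local Likelihood Estimator with $k$-NN Bandwidth}
\label{sec:lnn}

The LLDE~\cite{Loa96,HJ96} fits a Gaussian shape to the nearby samples. Its closed form~\cite{GOV16,GOV17} is a continuous function of a vector valued kernel sum. Let
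\[
G(u)\equiv e^{-\|u\|^2/2}\,(1,\,u,\,uu^T)\;,\qquad
\Psi(S_0,S_1,S_2)\equiv\frac{S_0\exp\{-\frac12\mu^T\Sigma^{-1}\mu\}}{(2\pi)^{d/2}|\Sigma|^{1/2}}\;,
\]
where $\mu=S_1/S_0$, $\Sigma=S_2/S_0-\mu\mu^T$, and $|\Sigma|$ is the determinant. The $k$-LNN estimator of~\cite{GOV17} is~\eqref{eq:est} with $h_i=\hf_i/f(X_i)$ and
\begin{equation}\label{eq:lnn}
\hf_i\equiv\frac1{n\rho_{k,i}^d}\,\Psi\Big(\sum_{j=1}^mG\Big(\frac{Z_{j,i}}{\rho_{k,i}}\Big)\Big)\;,\qquad
\tilde h\equiv\frac{c_d}{\Gamma_k}\,\Psi\Big(\sum_{j=1}^\infty G\Big(\frac{\tZ_j}{\|\tZ_k\|}\Big)\Big)\;.
\end{equation}
The constant $B$ is now their $B_{k,d,\alpha}$.\footnote{We follow Section~7 of~\cite{GOV17}. The corresponding series in their Section~3.1 omits the factors $1/d$ in the exponents.}

\begin{thm}\label{thm:lnn}
Let $f$ be any pdf on $\reals^d$ and assume Ansatz~\ref{ansatz}. If $\E[f(X)^{\alpha-1}]<\infty$, then $B<\infty$ and the $k$-LNN estimator satisfies~\eqref{eq:mean}. If $\E[f(X)^{2\alpha-2}]<\infty$, then it satisfies~\eqref{eq:var}. The first claim holds without the ansatz when $0<\alpha-1<k-d$, and the second when $0<2\alpha-2<k-d$.
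\end{thm}

This contains Theorem~2 of~\cite{GOV17}, and Corollary~\ref{cor:renyi} applies as before. The proof is in Section~\ref{sec:proof_lnn}.

\section{Examples}
\label{sec:ex}

In~\cite{GOV17} the ansatz appears in the proofs but not in the theorem statements. Two examples show that the statements need it, or some substitute. In both, $\varphi(t)=t^p$, the kernel is Gaussian, $n$ is fixed, and $c$ denotes positive constants that may depend on $n$.

\bigskip\noindent{\bf Example I: Small $k$.}
Let $f$ be standard Gaussian. For the KDE, $\tilde h\ge c/\Gamma_k$, so $B=\infty$ when $p\ge k$. Also $\hf_1\ge c\rho_{k,1}^{-d}$, and $\Pr(\rho_{k,1}^d\le v)\ge cv^k$ for small $v$. Hence $\E[\hf_1^{\,k}]=\infty$. As $Y_i\ge0$, the estimator has infinite second moment when $p<k\le2p$.

The $k$-LNN estimator fails in the same way. Take $d=1$, $k=4$ and $\alpha=3$, so that $B<\infty$ by Theorem~\ref{thm:lnn}. With probability at least $c\varepsilon^4$, we have $X_1\in[0,1]$, two samples in each of the intervals $X_1\pm[\varepsilon,2\varepsilon]$, and all others in $[2,3]$. On this event, as $\varepsilon\to0$, the far samples contribute $o(1)$ to $(S_0,S_1,S_2)$. So $\mu$ stays bounded, $S_0$ and $\Sigma$ stay bounded away from $0$ and $\infty$, and $\hf_1\ge c/\varepsilon$. Thus $\Pr(\hf_1>t)\ge ct^{-4}$ for large $t$, and $\E[Y_1^2]=\infty$.

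\bigskip\noindent{\bf Example II: $0<\alpha<1$.}
We adapt constructions from~\cite[Theorem~2.4]{PY09} and~\cite{DG21}. Let $\phi$ be a smooth pdf supported in the unit ball, let $e_1$ be a unit vector, and put $f(x)=\sum_{j\ge1}2^{-j}\phi(x-4^{j^2}e_1)$. Then $f$ is smooth and $J_\alpha(X)<\infty$. For the KDE, $B<\infty$ since $\tilde h\ge c/\Gamma_k$ and $p<0$. For $j\ge2$, with probability $2^{-j-(n-1)}$ the sample $X_1$ falls in bump $j$ and all others fall in bump $1$. On this event $Y_1\ge c\,4^{j^2d(1-\alpha)}$. Letting $j\to\infty$ gives $\E[\hJ_\alpha]=\infty$. Truncating $h_1$ from above only increases $Y_1$, which is why the ansatz must bound $h_i^p$ rather than $h_i$.

\section{Discussion}
\label{sec:disc}

The limit theorem of~\cite{GOV16} describes every one of the $m$ neighbors accurately, whereas consistency only requires that the distant ones not crowd in. This weaker fact holds for every density. It also gives asymptotic unbiasedness for $m$ proportional to $n$, a regime that~\cite{GOV17} describes as outside the scope of its analysis.

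By Section~\ref{sec:ex}, the ranges in which Theorem~\ref{thm:kde} dispenses with the ansatz cannot be enlarged, among $\alpha>0$, for the Gaussian kernel. We do not claim this for Theorem~\ref{thm:lnn}. Unbounded kernels are treated only under the ansatz, as in~\cite{GOV17}, and we obtain no rate for the bias.

\section{Proof of Theorem~\ref{thm:kde}}
\label{sec:proof_kde}

For $j\ne i$, let $Y_i^{(j)}$ be $Y_i$ recomputed after deleting $X_j$, with the numbers $n$ and $m$ in the formulas unchanged. Call random variables $A_i$ an {\em envelope} if
\[
Y_i\le A_i\;,\qquad Y_i^{(j)}\le A_i\ \text{ for all }j\ne i\;,\qquad\Pr(A_i>t)\le\Pr(A>t)\ \text{ for all }t\;,
\]
where the law of $A$ depends on neither $n$ nor $i$. We prove~\eqref{eq:mean} given an envelope with $\E[A]<\infty$, and~\eqref{eq:var} given one with $\E[A^2]<\infty$. Under the ansatz we take $A_i=Lf(X_i)^p$, and these are exactly the two moment hypotheses.

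\subsection{Proof of Asymptotic Unbiasedness}
\label{sec:mean}

Condition on $X_1=x$, where $x$ is a Lebesgue point of $f$ with $f(x)>0$. Almost surely $X_1$ is such a point. Drop the sample index, and let $S^{(\ell)}$ and $\tS^{(\ell)}$ be the $\ell$-th partial sums of the kernel sums in~\eqref{eq:kde} and~\eqref{eq:limit}. We write $\Rightarrow$ for convergence in distribution.

\medskip\noindent{\bf The first $\ell$ neighbors.}
Fix $\ell\ge k$. Put $r=(nc_df(x))^{-1/d}$ and $f_n(z)=f(x+rz)/f(x)$. By the choice of $x$, $f_n\to1$ in $L_1$ on bounded sets. The vectors $(X_j-x)/r$, $j\ge2$, are i.i.d.\ with density $f_n/(nc_d)$. So on $\{\|z_1\|<\dots<\|z_\ell\|\}$ the density of $(Z_1,\dots,Z_\ell)/r$ is
\[
\Big(\prod_{j=1}^\ell\frac{(n-j)f_n(z_j)}{nc_d}\Big)\Big(1-\frac1{nc_d}\int_{\|z\|\le\|z_\ell\|}f_n(z)\,dz\Big)^{n-1-\ell}\;\longrightarrow\;c_d^{-\ell}\,e^{-\|z_\ell\|^d}\;.
\]
On bounded sets, the first factor converges in $L_1$ and the second uniformly. In polar coordinates the limit is seen to be the density of $(\tZ_1,\dots,\tZ_\ell)$. Both sides are probability densities, so the convergence holds in $L_1$ on the whole space, and it passes to any measurable function of the vector. In particular,
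\begin{equation}\label{eq:near}
\big((\rho_k/r)^d,\,S^{(\ell)}\big)\;\Rightarrow\;\big(\Gamma_k,\,\tS^{(\ell)}\big)\;.
\end{equation}

\medskip\noindent{\bf The remaining neighbors.}
Let $a=nc_d\rho_k^d\Lambda=(\rho_k/r)^d\Lambda/f(x)$. By~\eqref{eq:near} and Lemma~\ref{lem:max}, $a$ is bounded in probability as $n\to\infty$. By~\eqref{eq:decay} and the definition of $\Lambda$,
\begin{equation}\label{eq:far}
\|K(Z_j/\rho_k)\|\;\le\;C(\rho_k/\rho_j)^{2d}\;\le\;C(a/j)^2\qquad\text{for }k\le j\le m\;.
\end{equation}
Hence $\|S^{(m)}-S^{(\ell)}\|\le Ca^2/\ell$, and $\lim_{\ell}\limsup_n\Pr(\|S^{(m)}-S^{(\ell)}\|>\varepsilon)=0$ for every $\varepsilon>0$. Together with $\tS^{(\ell)}\to\tS$, this is the standard condition~\cite[Theorem~3.2]{Bil99} under which~\eqref{eq:near} persists with $S^{(m)}$ and $\tS$ in place of $S^{(\ell)}$ and $\tS^{(\ell)}$. By continuous mapping,
\begin{equation}\label{eq:ratio}
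h_1\;=\;\frac{c_dS^{(m)}}{(\rho_k/r)^d}\;\Rightarrow\;\tilde h\;.
\end{equation}

Averaging over $x$ gives $Y_1\Rightarrow f(X)^p\varphi(\tilde h)$, with $X$ and $\tilde h$ independent. The envelope makes $Y_1$ uniformly integrable in $n$. So the limit is integrable, whence $B<\infty$, and $\E[Y_1]\to BJ_\alpha(X)$. Since $\E[\hJ_\alpha]=\E[Y_1]/B$, this is~\eqref{eq:mean}.\qed

\subsection{Proof of the Variance Bound}
\label{sec:var}

Let $N_j$ consist of $j$ and of all $i$ such that $X_j$ is among the $m$ nearest neighbors of $X_i$. Every $i$ lies in exactly $m+1$ of these sets. Moreover $|N_j|\le\gamma_dm+1$, with $\gamma_d$ depending only on $d$, by Stone's argument: cover $\reals^d$ by $\gamma_d$ cones with apex $X_j$, within each of which all angles are less than $\pi/3$. Among any $m+1$ other samples in one cone, the one farthest from $X_j$ is closer to the remaining $m$ than to $X_j$, so its index is not in $N_j$.

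The Efron--Stein inequality~\cite[Theorem~3.1]{BLM13} says that $\Var[F]\le\sum_j\E[(F-F_j)^2]$ for square integrable functions $F,F_j$ of independent $X_1,\dots,X_n$ such that $F_j$ does not involve $X_j$. Take $F=\sum_iY_i$ and $F_j=\sum_{i\ne j}Y_i^{(j)}$. Deleting $X_j$ affects only the terms with $i\in N_j$, each by at most $A_i$. By Cauchy--Schwarz,
\[
\sum_{j=1}^n(F-F_j)^2\;\le\;\sum_{j=1}^n|N_j|\sum_{i\in N_j}A_i^2\;\le\;(\gamma_dm+1)(m+1)\sum_{i=1}^nA_i^2\;.
\]
Taking expectations gives $\Var[\hJ_\alpha]\le(\gamma_dm+1)(m+1)\,\E[A^2]/(nB^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:max}}
\label{sec:max}

We may assume $t\ge2e$. If $\Lambda_i>tf^*(x)$, then for some $j\ge k$ the ball about $x$ of volume $j/(ntf^*(x))$ contains $j$ of the other samples. This ball has probability at most $j/(nt)$. A union bound gives the estimate
\[
\sum_{j\ge k}\binom nj\Big(\frac j{nt}\Big)^j\;\le\;\sum_{j\ge k}\Big(\frac et\Big)^j\;\le\;\Big(\frac{2e}t\Big)^k\;.
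\]
This proves the lemma, and completes the proof of Theorem~\ref{thm:kde} under the ansatz.\qed

\subsection{Removing the Ansatz}
\label{sec:kde_free}

Only a new envelope is needed. We use the maximal theorem~\cite[Theorem~2.19]{Mat95}: for a Radon measure $\nu$ on $\reals^d$ and $1<b<\infty$, the operator taking $\psi$ to the supremum of the $\nu$-averages of $|\psi|$ over balls centered at $x$ is bounded on $L_b(\nu)$.

Enlarge $C$ so that $K\le C$. By~\eqref{eq:far}, and because $a\ge k$, the $j$-th term of $S^{(m)}$ is at most $C\min\{1,(a/j)^2\}$ for every $j\le m$. Hence
\[
S^{(m)}\le C\int_0^\infty\min\{1,(a/t)^2\}\,dt=2Ca\;,\qquad\text{that is,}\qquad\hf_i\le2Cc_d\Lambda_i\;.
\]
Deleting a sample cannot increase $\Lambda_i$. By Lemma~\ref{lem:max}, $A_i=(2Cc_d\Lambda_i)^p$ is therefore an envelope for $p>0$, with $A=(2Cc_df^*(X)W)^p$. Here $W$ is independent of $X$ and $\Pr(W>t)=\min\{1,(2e/t)^k\}$. For $0<q<k$ we have $\E[W^q]<\infty$. Since $f\le f^*$ almost everywhere, the maximal theorem for Lebesgue measure gives
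\[
\E[f^*(X)^q]\;\le\;\int(f^*)^{q+1}\;\le\;C_{d,q}\int f^{q+1}\;=\;C_{d,q}\,\E[f(X)^q]\;.
\]
Take $q=p$ for the mean and $q=2p$ for the variance.\qed

\section{Proof of Theorem~\ref{thm:lnn}}
\label{sec:proof_lnn}

\subsection{Proof under the Ansatz}
\label{sec:lnn_ansatz}

The kernel $G$ satisfies~\eqref{eq:decay}, so Section~\ref{sec:mean}, with $G$ in place of $K$, gives $((\rho_k/r)^d,S^{(m)})\Rightarrow(\Gamma_k,\tS)$. The function $\Psi$ is continuous on the open set where $S_0>0$ and $\Sigma$ is positive definite. This set almost surely contains $S^{(m)}$ and $\tS$, because $\Sigma$ is a covariance matrix with positive weights and the first $d+1$ points are affinely independent. Thus $h_1=c_d\Psi(S^{(m)})/(\rho_k/r)^d\Rightarrow\tilde h$, which replaces~\eqref{eq:ratio}. The rest of Sections~\ref{sec:mean} and~\ref{sec:var} applies unchanged, for any envelope.\qed

\subsection{Removing the Ansatz}
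\label{sec:lnn_free}

Again only an envelope is needed. Let $0<q<k-d$ and $\E[f(X)^q]<\infty$. We write $\lesssim$ for inequality up to a factor depending only on $k$, $d$ and $q$, and drop the sample index. For a set $I$ of ranks, let $D(I)$ be the largest absolute determinant of $d$ of the vectors $Z_j$, $j\in I$. The analogue of $\Lambda$ is
\[
\Lambda'\;\equiv\;\max\Big\{\frac{|I|}{nD(I)}\;:\;k\le|I|\le m,\ \ I\subseteq\{1,\dots,3|I|\}\Big\}\;.
\]

\medskip\noindent{\bf The estimate is dominated by $\Lambda'$.}
Let $w_j=\exp\{-\rho_j^2/(2\rho_k^2)\}$ for $j\le m$, and $w_{m+1}=0$. Since $|S_2/S_0|=|\Sigma|(1+\mu^T\Sigma^{-1}\mu)\le|\Sigma|\exp\{\mu^T\Sigma^{-1}\mu\}$, formula~\eqref{eq:lnn} gives
\[
n\hf\;\le\;\Big(\sum_{j\le m}w_j\Big)\,\bigg|\frac{\sum_{j\le m}w_jZ_jZ_j^T}{\sum_{j\le m}w_j}\bigg|^{-1/2}\;.
\]
Lowering $w_1,\dots,w_{k-1}$ to $w_k=e^{-1/2}$ changes the right side by a bounded factor. The scalar and matrix sums then become $\sum_{\ell=k}^mb_\ell\,\ell$ and $\sum_{\ell=k}^mb_\ell\,\ell\,V_\ell$, where $b_\ell=w_\ell-w_{\ell+1}\ge0$ and $V_\ell=\ell^{-1}\sum_{j\le\ell}Z_jZ_j^T$. The map $V\mapsto|V|^{-1/2}$ is convex on positive definite matrices, so
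\[
n\hf\;\lesssim\;\sum_{\ell=k}^mb_\ell\,\ell\,|V_\ell|^{-1/2}\;\le\;\max_{k\le\ell\le m}\ell\,|V_\ell|^{-1/2}\;.
\]
Fix a maximizing $\ell$. The numbers $Z_j^TV_\ell^{-1}Z_j$, $j\le\ell$, have average $d$. The set $I$ of ranks where they are at most $2kd$ thus has $|I|\ge\ell(1-\frac1{2k})$, which forces $|I|\ge k$ and $|I|\ge\ell/2$. Hadamard's inequality for the vectors $V_\ell^{-1/2}Z_j$ gives $D(I)\le(2kd)^{d/2}|V_\ell|^{1/2}$. Hence $\hf\lesssim\Lambda'$. If one other sample is deleted first, the same argument produces a set $I$ whose original ranks are at most $\ell+1\le3|I|$. So the bound still holds with the original $\Lambda'$.

\medskip\noindent{\bf The tail of $\Lambda'$.}
As $k-d+1>q+1$, we can fix $s\in(0,q)$ such that $\beta=s/(s+1)$ satisfies $\beta(k-d+1)>q$. Define $g$ by
\[
g(x)^s\;=\;\sup_R\;\frac{\int_Rf^{s+1}}{\int_Rf}\;,
\]
where $R$ ranges over the balls of positive probability centered at $x$. The maximal theorem, with $\nu$ the law of $X$, $\psi=f^s$ and $b=q/s$, gives $\E[g(X)^q]<\infty$.

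Fix $j$ with $k\le j\le m$, and condition on $X_1=x$ and on $\rho_{3j+1}$. Let $R$ be the ball about $x$ of that radius, and $U=\int_Rf$. The $3j$ nearer samples, listed by sample index, are i.i.d.\ with density $f/U$ on $R$. By H\"older's inequality, each of them falls in a given set of volume $v$ with probability at most
\begin{equation}\label{eq:holder}
U^{-1}v^\beta\Big(\int_Rf^{s+1}\Big)^{1/(s+1)}\;\le\;\Big(\frac{v\,g(x)}U\Big)^\beta\;.
\end{equation}

Suppose that $j$ of these samples form a set $I$ with $D(I)\le v$. As in the proof of Auerbach's lemma, choose $I_0\subset I$ of size $d-1$ whose vectors span a parallelepiped of maximal $(d-1)$-volume $\omega$, with $\omega=1$ if $d=1$. Write any vector of $I$ as $\sum_{i\in I_0}t_iZ_i+z$, with $z$ orthogonal to these $Z_i$. Maximality gives $|t_i|\le1$, and $D(I)\le v$ gives $\|z\|\le v/\omega$. So the other $j-d+1$ vectors of $I$ lie in a box of volume $2^dv$ determined by the vectors of $I_0$. There are at most $3^{3j}$ pairs $(I_0,I)$. Applying~\eqref{eq:holder} to the box with $v=j/(ntg(x))$, the conditional probability that some $I$ of size $j$ has $j/(nD(I))>tg(x)$ is at most
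\[
27^j\Big(\frac{2^d}t\cdot\frac j{nU}\Big)^{\beta(j-d+1)}\;.
\]
Given $X_1=x$ alone, $U$ is the $(3j+1)$-th smallest of $n-1$ independent uniform variables, so
\[
\E[U^{-j}]\;=\;\prod_{i=1}^j\frac{n-i}{3j+1-i}\;\le\;\Big(\frac nj\Big)^j\;.
\]
By Jensen's inequality, the positive moments of $j/(nU)$ up to order $j$ are at most $1$. Once $t$ is so large that $27(2^d/t)^\beta\le1/2$, we obtain
\[
\Pr\big(\Lambda'>tg(x)\,\big|\,X_1=x\big)\;\le\;\sum_{j\ge k}27^j\Big(\frac{2^d}t\Big)^{\beta(j-d+1)}\;\lesssim\;t^{-\beta(k-d+1)}\;.
\]
Thus $\Lambda'$ is stochastically dominated by $g(X)W'$, where $W'$ is independent of $X$, its law does not depend on $n$, and $\E[(W')^q]<\infty$. A constant multiple of $(\Lambda_i')^p$ is therefore an envelope. It has $\E[A]<\infty$ when $q=p$, and $\E[A^2]<\infty$ when $q=2p$.\qed

\end{document}
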